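# The Minimax Regret of Feature-based Dynamic Pricing across Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-based dynamic pricing, a seller posts prices to $T$ customers whose valuations are a linear function of $d$ features plus noise from a known distribution. Xu and Wang (2021) proved $O(d\log T)$ regret for adversarial features. Their constant is exponentially large in $1/\sigma$ for Gaussian noise of standard deviation $\sigma$, and they asked whether logarithmic regret is possible when $\sigma=T^{-\alpha}$. We show that it is, and we determine the minimax rate. For expected valuations in $[0,1]$, log-concave noise with $0\le\sigma\le1$, and $n=T/d$, we achieve regret

$$O\left(d\log\log n+\frac{d\log n}{\log\left(2+\frac{\log n}{\sigma n}\right)}\right)$$

with an absolute constant. We prove a matching lower bound at every such $\sigma$. At $\sigma=0$, the result also removes the additive $d\log d$ term from the noiseless bound of Liu et al. (2021).

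**Keywords:** dynamic pricing, adversarial features, minimax regret, log-concave noise, contextual search.

## 1 Introduction

A seller of highly differentiated goods rarely sees the same item twice. She must price each item from its features and from the outcomes of earlier offers. We study the standard model of this task (Cohen et al., 2020; Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021).

> **Feature-based dynamic pricing.** In each round $t=1,\dots,T$:
> 1. The seller sees a feature vector $x_t\in\mathbb R^d$.
> 2. A customer arrives with hidden valuation $x_t^\top\theta^*+N_t$.
> 3. The seller posts a price $v_t\ge0$.
> 4. She observes $y_t=\mathbb 1(v_t\le x_t^\top\theta^*+N_t)$ and earns $v_ty_t$.

The parameter $\theta^*$ is unknown. The noise $N_t$ has a known distribution with standard deviation $\sigma$. Regret grows like $\log\log T$ without noise, and like $\log T$ for a fixed Gaussian noise.

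A wide range between these cases has remained unresolved. Cutting-plane methods give polylogarithmic regret only when $\sigma$ is below roughly $1/T$. Likelihood methods depend on the worst-case curvature of the log-likelihood, which is exponentially small in $1/\sigma$. Xu and Wang (2021, Section 7) left the range $\sigma=T^{-\alpha}$, $\alpha\in(0,1)$, as an open problem.

**Summary of Results.** Normalize expected valuations to $[0,1]$, and write

$$n=T/d,\qquad L=\log n,\qquad \mathcal R(n,\sigma)=\log L+\frac{L}{\log\left(2+\frac{L}{\sigma n}\right)},$$

where the last term is $0$ if $\sigma=0$. We prove three results.

1. *Clipped-Score Pricing* (CSP) has regret $O((1+\sigma)\,d\log(n+n/\sigma))$ against adversarial features. The constant is absolute. The noise need not be strictly log-concave, and its density need not be differentiable or have full support.
2. *Multi-Scale Density Pricing* (MSDP) has regret $O(d\,\mathcal R(n,\sigma))$ when $\sigma$ is below a small constant times $L/n$. Together, the two algorithms achieve $O(d\,\mathcal R(n,\sigma))\le O(d\log n)$ for all $\sigma\le1$. This answers the open problem.
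3. Every policy has regret $\Omega(d\,\mathcal R(n,\sigma))$ under logistic noise, for all $\sigma\in[0,1]$. The same holds for Gaussian noise outside the window $L^{1/2}<\sigma n<L^{3/2}$.

In particular, for Gaussian or logistic noise with $\sigma=n^{-\alpha}$ and $d\ge2$, the minimax regret as $n\to\infty$ is

$$\Theta(d\log n)\ \text{ if }0\le\alpha<1,\qquad \Theta\Big(\frac{d\log n}{\log\log n}\Big)\ \text{ if }\alpha=1,\qquad \Theta(d\log\log n)\ \text{ if }\alpha>1 .$$

## 2 Related Works

**Feature-based Dynamic Pricing.** Table 1 lists the closest results for adversarial features.

*Table 1: Regret bounds with expected valuations in $[0,1]$.*

| Work | Noise | Regret |
|---|---|---|
| Liu et al. (2021) | none | $O(d\log\log T+d\log d)$ |
| Cohen et al. (2020); Krishnamurthy et al. (2021) | sub-Gaussian, $\sigma=O(1/(T\log T))$ | $\mathrm{poly}(d,\log T)$ |
| Cohen et al. (2020) | sub-Gaussian | $\mathrm{poly}(d)\,\tilde O(T^{2/3})$ |
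| Xu and Wang (2021) | known, strictly log-concave | $C_F\,d\log T$ |
| Goyal and Perivier (2021) | known, logistic | $C_F\,d\log T$ |
| **This paper** | known, log-concave, any $\sigma\in[0,1]$ | $\Theta(d\,\mathcal R(n,\sigma))$ |

Javanmard and Nazerzadeh (2019) obtained logarithmic regret for well-conditioned i.i.d. features. Xu and Wang (2021) extended this to adversarial features by running Online Newton Step on the likelihood. Goyal and Perivier (2021) removed the curvature constant from the algorithm in the logistic case, but it remains in their bound. In both adversarial results, $C_F$ can be exponentially large in $1/\sigma$. Later work treats unknown noise (Tullii et al., 2024; Xu and Wang, 2026) and drifting parameters (Feng and Rezaeimoghadam, 2026), which are different problems from ours.

**Lower Bounds.** Kleinberg and Leighton (2003) proved $\Omega(\log\log T)$ without noise, and we use their theorem. Javanmard and Nazerzadeh (2019) proved a logarithmic lower bound for a fixed Gaussian noise. Our construction applies Assouad's method to features that magnify successive digits of $\theta^*$.

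**Contextual Search.** MSDP builds on several ideas from this literature. Unbalanced cuts at doubly exponential scales come from Kleinberg and Leighton (2003), Paes Leme and Schneider (2018) and Liu et al. (2021). The last of these also keeps one weight function per scale, in a model with randomly flipped answers. Paes Leme et al. (2022) control the symmetric loss by tilting a log-concave density about its centroid, and Sakaue (2026) obtains optimal rates for that loss under flips. The pricing loss is discontinuous and needs a further step: we charge underpricing at one scale to a tilt of the density at the preceding scale.

**Exponential Weights.** Our volume argument is that of Blum and Kalai (1999) and Hazan et al. (2007). The exponent $t-t^2$ in CSP appears in Squint (Koolen and van Erven, 2015). We clip it, rescale it by the current uncertainty, and use the slack in its normalizing constant to pay for exploration.

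## 3 Problem Setup

**Symbols and Notations.** Let $S(z)=\mathbb P(N_t\ge z)$, $F=1-S$, $u_t=x_t^\top\theta^*$ and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

**Definitions of Key Quantities.** A price $v$ earns $g(v,u)=vS(v-u)$ in expectation when the expected valuation is $u$. Put $R(u)=\max_{v\ge0}g(v,u)$ and $\mathrm{reg}(v,u)=R(u)-g(v,u)$.

**Definition 1 (Regret).** The regret of a policy is $\mathrm{Reg}=\mathbb E\sum_{t=1}^T\mathrm{reg}(v_t,u_t)$.

**Summary of Assumptions.**

**Assumption 1 (Known log-concave noise).** Each $N_t$ is independent of the past and of $x_t$, and has the same known distribution, with mean $0$ and variance $\sigma^2$. If $\sigma>0$, then $F$ is continuous and has a continuous positive derivative $f$ on $I=\{0<F<1\}$, and $\log F$ and $\log S$ are concave on $I$.

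**Assumption 2 (Bounded expected valuations).** The parameter $\theta^*$ lies in a known compact convex set $\mathbb H\subset\mathbb R^d$, and $0\le x_t^\top\theta\le1$ for all $\theta\in\mathbb H$ and all $t$. The features may be chosen adaptively.

Assumption 1 describes the bi-log-concave class of Dümbgen et al. (2017), which contains every log-concave density. The assumptions of Xu and Wang (2021) imply ours after taking the closure of $\mathbb H$ and dividing by their valuation bound $B$. To restore $B$, replace $\sigma$ by $\sigma/B$ and multiply the regret by $B$.

For $\sigma>0$, the functions $h=f/S$ and $\ell=F/f$ are continuous and nondecreasing on $I$. Concavity gives

$$F(z+t)\le F(z)e^{t/\ell(z)},\qquad S(z+t)\le S(z)e^{-th(z)}\qquad(z\in I,\ t\in\mathbb R).\tag{1}$$

**Lemma 2 (Noise scale and greedy price).** Let $\sigma>0$.

(a) The median of $F$ lies in $[-\sigma,\sigma]$, $f\le\sqrt2/\sigma$, and $F(-\sigma-4\sigma t)\le e^{-t}$ for $t\ge0$.

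(b) For $u\ge0$, the function $g(\cdot,u)$ is unimodal with a unique maximizer $J(u)>0$. The function $J$ is nondecreasing, and $z(u):=J(u)-u$ is nonincreasing. Moreover $z(u)\le4\sigma$ and $S(z(u))\ge e^{-2}$.

(c) If $z\in I$ and $z\ge z(u)$, then $(u+z)h(z)\ge1$. If $z(u)\in I$, then $J(u)h(z(u))=1$ and $\ell(z(u))\le26\sigma$.

For $\sigma=0$ we set $J(u)=u$ and $z(u)=0$. The next lemma takes the place of the usual Taylor bound on regret. It involves no derivative of $f$.

**Lemma 3 (Regret inequalities).** Let $u,m\in[0,1]$, $\Delta=u-m$, $p=S(v-u)$ and $\hat p=S(v-m)$. Then $R(u)\le u+\sigma$, and

$$\mathrm{reg}(v,u)\le\Delta p+v(\hat p-p)\qquad\text{if }v=J(m),\tag{2}$$

$$\mathrm{reg}(v,u)\le\Delta_++v(1-p)\qquad\text{if }v\ge J(m).\tag{3}$$

Both lemmas are proved in Appendix A.1.

## 4 Algorithms

Both algorithms maintain probability measures on $\mathbb H$. Each measure starts as the uniform measure $\mu_0$, taken within the affine hull of $\mathbb H$. In round $t$, write $U=x_t^\top\theta$. To **reweight $\mu$ by $G$** means to replace it with

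$$e^{G(U)}\mu(d\theta)/Z,\qquad Z=\mathbb E_\mu e^{G(U)}.$$

Every $G$ below is concave, so all the measures stay log-concave. We use the following facts from Lovász and Vempala (2007, Section 5). Under a log-concave measure, $U$ is log-concave. If it has mean $m$ and standard deviation $s>0$, then

$$\text{its density is at most }1/s,\qquad \mathbb P(|U-m|>ts)\le e^{1-t}\quad(t\ge0).\tag{4}$$

### 4.1 Pricing with Non-negligible Noise

Let $\kappa=1/100$. Define the concave function $\phi(t)=t-t^2$ for $t\le1/2$, and $\phi(t)=1/4$ for $t>1/2$.

> **Algorithm 1: Clipped-Score Pricing (CSP).** Start with $\mu=\mu_0$. In each round:
> 1. Compute the mean $m$ and standard deviation $s$ of $U$ under $\mu$.
> 2. Let $z^{\rm e}$ be the smallest point of $[F^{-1}(1/n),F^{-1}(1/2)]$ with $\ell(z^{\rm e})\ge s$. If there is none, let $z^{\rm e}=F^{-1}(1/2)$.
> 3. Set $z=\max\{z(m),z^{\rm e}\}$ and $r=\max\{\ell(z),s\}$.
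> 4. Post $v=m+z$ and observe $y$.
> 5. Reweight $\mu$ by $G(U)=\phi\big(\kappa\,(y-S(z))\,(U-m)/r\big)$.

When the noise is small, the greedy price $J(m)$ is almost always accepted and reveals little. By (1), $\ell(z)$ is the distance over which the rejection probability changes by a constant factor. Step 2 raises the price until this distance matches the uncertainty $s$.

### 4.2 Pricing with Vanishing Noise

Let $\rho=\min\{n,L/(\sigma n)\}$, with $\rho=n$ if $\sigma=0$. We use MSDP when $\rho\ge2^{40}$.

Put $w=L/(n\sqrt\rho)$, which is then at most $2^{-40}$. Let $K$ be the largest integer with $w^{2^{1-K}}\le2^{-40}$. For levels $i=1,\dots,K$, define

$$w_i=w^{2^{i-K}},\quad \delta_i=\max\{w_i,1/\rho\}^{1/10},\quad \epsilon_i=\frac{\delta_iw_i}2,\quad \eta_i=\frac{w_i}{\delta_i},\quad \beta_i=\frac12\log\frac1{2\delta_i}.$$

Level $i$ has its own measure $\mu_i$. In a given round, let $m_i$, $s_i$ and $a_i$ be the mean, standard deviation and $\delta_i$-quantile of $U$ under $\mu_i$. Let $b_i=(m_i-\eta_i)_+$ and $b_0=0$. Call level $i$ *wide* if $s_i>w_i$, and *narrow* otherwise. Level $i$ can be reweighted in three ways:

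- *Cut below $a$:* $G(U)=-(a-U)_+/\epsilon_i$.
- *Cut above $a$ with strength $\nu\in[0,1]$:* $G(U)=-\nu(U-a)_+/\epsilon_i$.
- *Tilt:* $G(U)=\beta_i(U-b_i)$.

> **Algorithm 2: Multi-Scale Density Pricing (MSDP).** Start with $\mu_i=\mu_0$ for all $i$. In each round:
>
> **Search**, if some level is wide. Let $i$ be the first wide level, and post $v=\max\{a_i,b_{i-1}\}$.
> - After a sale, cut level $i$ below $a_i$. If $i\ge2$, also tilt level $i-1$.
> - After a rejection, cut one level above $v$ with strength $1$: level $i$ if $v=a_i$, and level $i-1$ otherwise.
>
> **Exploit**, if all levels are narrow. Post $v=J(b_K)$, which is at most $2$ by Lemma 2.
> - After a sale, tilt level $K$.
> - After a rejection, cut level $K$ above $b_K$ with strength $v/2$.

A rejection can shrink the mass at level $i$ by a factor of about $\delta_i$. Noise limits this factor to a power of $1/\rho$, which produces the term $L/\log\rho$ in the regret.

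## 5 Regret Analysis

**Theorem 4 (Overall regret).** Under Assumptions 1 and 2, for every $n\ge3$ there is a deterministic policy with

$$\mathrm{Reg}\le C(1+\sigma)\,d\,\mathcal R(n,\sigma),$$

where $C$ is an absolute constant. In particular, $\mathrm{Reg}\le C(1+\sigma)\,d\log(T/d)$.

*Proof.* If $n<2^{40}$, any policy has regret at most $T(1+\sigma)\le2^{40}d(1+\sigma)$. If $\rho\ge2^{40}$, apply Theorem 10 below. In the remaining case, $n\ge2^{40}>L/(\sigma n)$. Then $\mathcal R(n,\sigma)\ge L/28$ and $1/\sigma\le n^2$, so Theorem 6 below gives the claim. ∎

Both upper bounds use the same potential. For $\gamma\in(0,1]$, let

$$\mathbb H_\gamma=(1-\gamma)\theta^*+\gamma\mathbb H,\qquad \Phi_\gamma(\mu)=\inf_{\theta\in\mathbb H_\gamma}\log\frac{d\mu}{d\mu_0}(\theta).$$

**Lemma 5 (Potential).** We have $\Phi_\gamma(\mu_0)=0$ and $\Phi_\gamma(\mu)\le d\log(1/\gamma)$. Reweighting in round $t$ by a function $G$ that is $\Gamma$-Lipschitz on $[0,1]$ changes $\Phi_\gamma$ by at least $G(u_t)-\log Z-\gamma\Gamma$.

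*Proof.* The upper bound follows from $1\ge\mu(\mathbb H_\gamma)\ge e^{\Phi_\gamma(\mu)}\gamma^d$. The last claim holds because $|U-u_t|\le\gamma$ on $\mathbb H_\gamma$. ∎

Below, $\mathbb E_t$ denotes expectation conditional on the past and on $x_t$.

### 5.1 Regret of CSP

**Theorem 6.** Under Assumptions 1 and 2, with $\sigma>0$ and $n\ge3$, CSP has regret at most $C(1+\sigma)\,d\log(n+n/\sigma)$.

Fix a round. Write $u=u_t$, $\Delta=u-m$, $D=|\Delta|/r$ and $V=1+4\sigma$. The predicted and true probabilities of a sale and of a rejection are

$$\hat p=S(z),\quad \hat q=F(z),\qquad p=S(z-\Delta),\quad q=F(z-\Delta).$$

By Lemma 2 and the choice of $z$, we have $\hat q\ge1/n$, $\hat p\ge e^{-2}$ and $J(m)\le v\le V$. In particular, $z\in I$.

Let $(\hat\alpha,\alpha)=(\hat q,q)$ if $\Delta\ge0$, and $(\hat\alpha,\alpha)=(\hat p,p)$ otherwise, so that $\alpha\le\hat\alpha$. Define

$$A=(\hat\alpha-\alpha)\min\{D,1/\hat\alpha\},\qquad E=q\,s^2/r^2 .$$

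The term $A$ measures estimation error, and $E$ measures the cost of exploration. The proof follows the chain

$$\mathrm{reg}(v,u)\ \le\ 15V\Big(A+E+\frac1n\Big)\ \le\ CV\Big(\mathbb E_t[G(u)-\log Z]+\frac1n\Big).\tag{5}$$

The first inequality is Lemma 7. The second follows from Lemmas 8 and 9. All three are proved in Appendix A.2.

**Lemma 7 (Surrogate regret).** $\mathrm{reg}(v,u)\le15V(A+E+1/n)$.

**Lemma 8 (Gain at the true parameter).** $\mathbb E_t\,G(u)\ge\kappa A/4$.

**Lemma 9 (Gain from normalization).** $\mathbb E_t[-\log Z]\ge\kappa^2E/(4e^4)$.

*Proof of Theorem 6.* Lemma 2(a) gives $r\ge\ell(z)\ge\sigma/(\sqrt2n)$, so $\kappa/r\le n/\sigma$. Since $|\phi'(t)|\le1+2|t|$, the function $G$ is $2(1+n/\sigma)^2$-Lipschitz on $[0,1]$.

Apply Lemma 5 with $\gamma=n^{-1}(1+n/\sigma)^{-2}$, and sum (5) over the $T=dn$ rounds. This gives $\mathrm{Reg}\le CV(d\log(1/\gamma)+3d)$. ∎

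### 5.2 Regret of MSDP

**Theorem 10.** Under Assumptions 1 and 2, with $\rho\ge2^{40}$, MSDP has regret at most $Cd(\log L+L/\log\rho)$, which is $O(d\,\mathcal R(n,\sigma))$.

We first record the relations among the parameters. Each of $w_i,\delta_i,\epsilon_i,\eta_i$ is nonincreasing in $i$. We have $\delta_i\le1/16$, so $\beta_i\ge\frac38\log(1/\delta_i)\ge1$. The maximality of $K$ gives $\delta_1\ge2^{-8}$.

Next, $\sigma\le w/\sqrt\rho\le w_i\delta_i^5$. Also $\eta_i\le w_i^{0.9}$, $w_{i-1}=\sqrt{w_i}$ and $w_i\le\delta_i^{10}$. Therefore

$$\sigma\le\eta_i\le\delta_i^4,\qquad \sigma/\epsilon_i\le2\delta_i^4,\qquad \eta_{i-1}\le\delta_i^4\quad(i\ge2).\tag{6}$$

We combine all levels in one potential:

$$\Psi=\sum_{i=1}^K\frac{\Phi_{w_i^2}(\mu_i)}{\beta_i}.$$

**Lemma 11 (Gain of one update).** Let $u=u_t$. An update of level $i$ changes $\Psi$ by at least the following amount.

(a) Wide level, cut below $a_i$: $\ 2\delta_i^2-(a_i-u)_+/\epsilon_i-2\eta_i$.

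(b) Wide level, cut above $a_i$ with strength $1$: $\ 2-(u-a_i)_+/\epsilon_i-2\eta_i$.

(c) Narrow level, cut above $b_i$ with strength $\nu$: $\ 2\nu\mathbb 1(b_i>0)-\nu(u-b_i)_+/\epsilon_i-2\eta_i$.

(d) Narrow level, tilt: $\ u-b_i-3\eta_i$.

The proof is in Appendix A.3.

*Proof of Theorem 10.* Let $W$ be the change of $\Psi$ in round $t$. We show that

$$\mathbb E_tW\ge2^{-17}\,\mathrm{reg}(v,u)-8\eta_K.\tag{7}$$

*Search with $i\ge2$.* After a sale, $a_i\le v\le u+N_t$ and $b_{i-1}\le v$. Parts (a) and (d) give

$$W\ge u-v+2\delta_i^2-|N_t|/\epsilon_i-5\eta_{i-1}.$$

After a rejection, $(u-v)_+\le|N_t|$. If $v\ne a_i$, then $v=b_{i-1}>0$. So part (b) or (c) gives $W\ge2-|N_t|/\epsilon_i-2\eta_{i-1}$. For either outcome,

$$W\ge u-vy+2\delta_i^2-|N_t|/\epsilon_i-5\eta_{i-1}.$$

Now use $R(u)\le u+\sigma$, $\mathbb E|N_t|\le\sigma$ and (6). We obtain $\mathbb E_tW\ge\mathrm{reg}(v,u)+2\delta_i^2-8\delta_i^4\ge\mathrm{reg}(v,u)$.

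*Search with $i=1$.* Here $v=a_1$. Parts (a) and (b) give $W\ge2\delta_1^2-|N_t|/\epsilon_1-2\eta_1$, so $\mathbb E_tW\ge\delta_1^2\ge2^{-16}$. Since $\mathrm{reg}(v,u)\le2$, (7) follows.

*Exploitation.* Let $b=b_K$, $z=z(b)$, $\Delta=u-b$ and $p=S(v-u)$. If $b=0$, then $v\le4\sigma$. Parts (c) and (d) therefore give

$$\mathbb E_tW\ge\Delta p+v(1-p)-4\sigma-3\eta_K-v(1-p)\Delta_+/\epsilon_K .$$

By (2), the first two terms sum to at least $\mathrm{reg}(v,u)$. The last term vanishes if $F(z)=0$, which includes the case $\sigma=0$. Otherwise $z\in I$, and (1) and Lemma 2(c) give

$$v(1-p)\Delta_+\le vF(z)\,\Delta_+e^{-\Delta_+/\ell(z)}\le vF(z)\ell(z)=S(z)\ell(z)^2\le676\sigma^2\le\sigma\epsilon_K .$$

The final step uses $\sigma/\epsilon_K\le2^{-15}$. Since $\sigma\le\eta_K$, (7) follows.

*Summation.* We have $\beta_i\ge\frac3{80}\min\{\log(1/w_i),\log\rho\}$. Lemma 5 then gives

$$\Psi\le\sum_{i=1}^K\frac{2d\log(1/w_i)}{\beta_i}\le54d\sum_{i=1}^K\Big(1+\frac{\log(1/w_i)}{\log\rho}\Big)\le54d\Big(K+\frac{2\log(1/w)}{\log\rho}\Big).$$

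Here $\log(1/w)\le3L/2$ and $K\le C\log L$. Finally, $T\eta_K\le Tw\rho^{1/10}=dL\rho^{-2/5}\le CdL/\log\rho$. Summing (7) over $t$ proves the theorem. ∎

### 5.3 Lower Bound

For $\sigma\in(0,1]$, let $\lambda=\sigma$ for logistic noise, and $\lambda=\sigma/\sqrt{\log(e/\sigma)}$ for Gaussian noise. Put $\Lambda=\log(2+L/(n\lambda))$. For $\sigma=0$, put $\Lambda=\infty$.

**Theorem 12 (Lower bound).** There are absolute constants $c,n_0$ such that the following holds. Let $d\ge2$, $n\ge n_0$ and $\mathbb H=\{1\}\times[0,1]^{d-1}$. Let the noise be logistic or Gaussian with standard deviation $\sigma\in[0,1]$. For every randomized policy, there are a parameter $\theta^*$ and a fixed feature sequence satisfying Assumption 2 such that

$$\mathrm{Reg}\ge c\,d\,(\log L+L/\Lambda).$$

For logistic noise, the right side equals $c\,d\,\mathcal R(n,\sigma)$. Hence Theorem 4 is optimal at every $\sigma\in[0,1]$.

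The proof needs two lemmas, both proved in Appendix A.4. For two distributions, write $H^2=\sum(\sqrt P-\sqrt Q)^2$. Let $H^2(v;u,u')$ denote this quantity for the laws of the sale indicator at price $v$ under expected valuations $u$ and $u'$. Put $\omega(t)=\min\{t,t^2/\lambda\}$.

**Lemma 13 (Costs of error and of information).** For either noise family with $0<\sigma\le1$, let $1/2\le u\le u'\le1$, $\Delta=u'-u$ and $v\ge0$. Then

(a) $\mathrm{reg}(v,u)+\mathrm{reg}(v,u')\ge c\,\omega(\Delta)$;

(b) $H^2(v;u,u')\le C\min\{1,\Delta^2/\lambda^2\}\,(\mathrm{reg}(v,u)+\lambda)$.

**Lemma 14 (Adaptive testing).** Let $P,Q$ be laws of a finite binary sequence. Let $H_t^2$ be the squared Hellinger distance between their conditional laws at step $t$, given the past. Then $\mathrm{TV}(P,Q)\le3(\mathbb E_P\sum_tH_t^2)^{1/3}$.

*Proof of Theorem 12.* Index the coordinates by $0,\dots,d-1$. Each coordinate $i\ge1$ receives its own block of at most $n$ rounds. Leftover rounds use $x_t=0$ and contribute nonnegative regret.

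**Step 1: the term $dL/\Lambda$.** Suppose that $m:=\lfloor L/(16\Lambda)\rfloor\ge1$. Divide each block into $m$ phases of $\tau=\lfloor n/m\rfloor$ rounds. For a small absolute constant $c_0\le1$, define $s$ and $M$ by

$$\tau\,\omega(s)=c_0,\qquad M=2+2s/\lambda .$$

Then $\omega(s)\le2m/n\le L/(2n)$ and $s=\max\{\omega(s),\sqrt{\lambda\omega(s)}\}$. For large $n_0$, it follows that

$$s\le\tfrac12n^{-1/4},\qquad M\le4+L/(n\lambda)\le e^{2\Lambda},\qquad sM^m\le\tfrac12n^{-1/8}.$$

Independently for each block $i$, draw fair bits $\xi_1,\dots,\xi_m$ and set $\theta_i^*=\sum_k\xi_kM^{-k}$. Throughout phase $j$ of that block, present the feature

$$x=\Big(\frac12-sM^j\sum_{k<j}\xi_kM^{-k}\Big)e_0+sM^je_i .$$

Assumption 2 holds because $sM^j\le1/2$. The expected valuation in this phase is

$$u=\frac12+s\sum_{k\ge j}\xi_kM^{j-k}\in[1/2,1].$$

We bound the regret averaged over the bits, so we may take the policy to be deterministic. Fix a block. Let $\mathsf R_j$ be the average regret in its phase $j$, and let $\bar{\mathsf R}=m^{-1}\sum_j\mathsf R_j$.

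Fix $j$ and all bits other than this block's $\xi_j$. Let $P_j$ and $Q_j$ be the laws of the sale indicators up to the end of phase $j$, under $\xi_j=0$ and $\xi_j=1$ respectively. Up to that time, the features do not depend on $\xi_j$. Valuations in earlier blocks do not depend on it either.

In phase $k\le j$, the two expected valuations differ by $\Delta_k=sM^{k-j}$. Since $s/M\le\min\{s,\lambda\}/2$,

$$\min\{1,\Delta_k^2/\lambda^2\}\le4^{k-j}\min\{1,s^2/\lambda^2\}.$$

Also $\lambda\min\{1,s^2/\lambda^2\}\le\omega(s)$. By Lemma 13(b), a round in phase $k$ has $H_t^2\le C4^{k-j}(\mathrm{reg}(v_t,u_t)+\omega(s))$, where $u_t$ is evaluated at $\xi_j=0$. Averaging over the other bits gives

$$\mathbb E\,\mathbb E_{P_j}\sum_tH_t^2\le C\sum_{k\le j}4^{k-j}(2\mathsf R_k+c_0).$$

Lemma 14 and Jensen's inequality now yield

$$\frac1m\sum_j\mathbb E\,\mathrm{TV}(P_j,Q_j)\le C(\bar{\mathsf R}+c_0)^{1/3}.\tag{8}$$

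On the other hand, integrating Lemma 13(a) against $\min\{P_j,Q_j\}$ gives

$$\mathsf R_j\ge c\,\tau\omega(s)\big(1-\mathbb E\,\mathrm{TV}(P_j,Q_j)\big).\tag{9}$$

The constants in (8) and (9) do not depend on $c_0$. Choose $c_0$ so that $C(2c_0)^{1/3}\le1/2$. Then either $\bar{\mathsf R}\ge c_0$, or (8) and (9) give $\bar{\mathsf R}\ge cc_0/2$. Summing over phases and blocks, the average regret is $\Omega(dm)=\Omega(dL/\Lambda)$. Some realization of the bits attains this value, and it fixes both $\theta^*$ and the features.

**Step 2: the term $d\log L$.** If $\sigma\ge1/(nL)$, then $\Lambda\le\log(2+2L^{5/2})$. For large $n_0$ we have $L/\Lambda\ge\log L\ge16$, and Step 1 suffices.

Now let $\sigma<1/(nL)$. Kleinberg and Leighton (2003, Theorem 2.2) prove the following: against $k$ noiseless customers with a common valuation drawn uniformly from $[0,1]$, every randomized policy has expected regret $\Omega(\log\log k)$. Draw the $\theta_i^*$ independently and uniformly, and present $e_i$ for $\lfloor n\rfloor$ rounds in block $i$. Every policy for the noiseless problem then has average regret at least $cd\log L$.

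A seller in the noiseless problem can simulate a policy for the noisy one. She draws $N_t$ herself and posts $(v_t-N_t)_+$. This reproduces $y_t$ exactly and earns at least $v_ty_t-|N_t|$. By Lemma 2(a),

$$R(u)\ge u-\sigma(1+4L)-1/n\ge u-6/n .$$

Her regret therefore exceeds that of the noisy policy by at most $7T/n=7d$. So the noisy policy has regret $\Omega(d\log L)$ for large $n_0$.

Taking the larger of the two bounds finishes the proof. When $m=0$, we have $L/\Lambda<16$ and Step 2 alone suffices. ∎

*Remark.* Step 1 also applies under Euclidean norm constraints when $n\ge d^4$. For $i\ge1$, divide $\theta_i$ by $\sqrt d$ and multiply coordinate $i$ of each feature by $\sqrt d$. Then $\|\theta\|_2\le\sqrt2$ and $\|x_t\|_2\le1$.

## 6 Discussion

**Gaussian Noise.** If $\sigma n\ge L^{3/2}$, then $\Lambda=O(1)$. If $\sigma n\le L^{1/2}$, then $x=L/(\sigma n)$ satisfies $\log(e/\sigma)\le3x^2$, so $\Lambda\le3\log(2+x)$. In both ranges, Theorems 4 and 12 match. Between them, our Gaussian bounds differ by a factor of at most $O(\log\log n)$. The minimax rate over the whole noise class has no such gap.

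**Unknown Horizon.** Restart the policy of Theorem 4 on epochs of length $d\,2^{2^k}$, $k\ge1$. The logarithmic bounds form a geometric series. This gives regret $O((1+\sigma)\,d\log(2+T/d))$ without knowledge of $T$. The finer rate $\mathcal R(n,\sigma)$ is proved only for a known horizon.

**Computation and Constants.** The algorithms use exact means, variances and quantiles of log-concave measures. These can be approximated by sampling, but we have not analyzed the approximation error. Online Newton Step is much cheaper per round. Our absolute constants are large and unoptimized, and we make no claim about empirical performance.

## 7 Conclusion

With adversarial features and known log-concave noise, the minimax regret of feature-based pricing is $\Theta(d\,\mathcal R(T/d,\sigma))$ for every $\sigma\in[0,1]$. Logarithmic regret is attainable at all these noise levels with one absolute constant. For Gaussian and logistic noise, it remains necessary until $\sigma$ falls to $d/T$, up to logarithmic factors. Below that point, the regret decreases to the noiseless rate $\Theta(d\log\log(T/d))$.

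# Appendix

## A Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 2.** (a) Let $z_0$ be the median. A median lies within one standard deviation of the mean, so $|z_0|\le\sigma$.

Put $\varsigma=\ell(z_0)=1/h(z_0)$. To the left of $z_0$ we have $f\le h\le1/\varsigma$. To the right we have $f\le1/\ell\le1/\varsigma$. A density bounded by $1/\varsigma$ has variance at least $\varsigma^2/12$. By (1), $\mathbb P(|N_t-z_0|>t)\le e^{-t/\varsigma}$, so $\sigma^2\le2\varsigma^2$. Thus

$$\sigma/\sqrt2\le\varsigma\le\sqrt{12}\,\sigma,$$

and (a) follows.

(b) Extend $h$ by $0$ to the left of $I$ and by $\infty$ to the right. The function $g(\cdot,u)$ is locally Lipschitz. At almost every $v$ with $S(v-u)>0$,

$$\partial_vg=S(v-u)\big(1-vh(v-u)\big).\tag{10}$$

For $v>0$, the function $vh(v-u)$ is nondecreasing, and it is strictly increasing where it is positive and finite. It is below $1$ for small $v$, because $0\in I$ and $u\ge0$. It exceeds $1$ for large $v$. Hence $g(\cdot,u)$ is unimodal, with unique maximizer

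$$J(u)=\sup\{v>0:vh(v-u)<1\}.$$

Since $vh(v-u)$ is nonincreasing in $u$, the function $J$ is nondecreasing. Since $(u+z)h(z)$ is nondecreasing in $u$, the function $z(u)$ is nonincreasing.

The variable $S(N_t)$ is uniform on $[0,1]$, so Jensen's inequality gives $\log S(0)\ge\mathbb E\log S(N_t)=-1$. On $(0,J(0))$ we have $h\le1/J(0)$. Therefore

$$S(z(u))\ge S(J(0))\ge S(0)/e\ge e^{-2}.$$

Finally, $J(0)S(J(0))\le\mathbb E(N_t)_+\le\sigma/2$. So $z(u)\le J(0)\le e^2\sigma/2\le4\sigma$.

(c) The statements about $h$ follow from the formula for $J$ and the continuity of $h$ on $I$. Let $z=z(u)\in I$. If $z\le z_0$, then $\ell(z)\le\varsigma$. Otherwise $\ell(z)\le1/(h(z)S(z))\le e^2\varsigma\le26\sigma$. ∎

**Proof of Lemma 3.** First, $R(u)\le\mathbb E(u+N_t)_+\le u+\sigma$. Next,

$$R(m)\ge(m+z(u))S(z(u))=R(u)-\Delta S(z(u)).$$

This holds even if $m+z(u)<0$, because $R(m)\ge0$.

Suppose $v=J(m)$. Monotonicity of $J$ gives $z(u)\ge v-u$ when $\Delta\ge0$, and the reverse inequality when $\Delta\le0$. In both cases $\Delta S(z(u))\le\Delta p$. Hence $R(u)\le v\hat p+\Delta p$, which is (2).

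If $v\ge J(m)$, then $R(u)\le R(m)+\Delta_+\le v+\Delta_+$, which is (3). ∎

### A.2 Proofs in Section 5.1

**Proof of Lemma 7.** We begin with three observations.

First, if $s>\ell(z)$, then $\ell(z^{\rm e})<s$, so $z^{\rm e}$ is the median. Since $U\in[0,1]$, we also have $s\le1/2$. Thus

$$r>\ell(z)\quad\Longrightarrow\quad r=s\le1/2\le\hat q.\tag{11}$$

Second, $vh(z)\ge1$ by Lemma 2(c), so $\ell(z)\le v\hat q/\hat p\le e^2V\hat q$. With (11), this gives $r\le e^2V\hat q$. Since $|\Delta|\le1$,

$$|\Delta|\le e^2V\min\{1,\hat qD\}.\tag{12}$$

Third, (1) and $r\ge\ell(z)$ give

$$\Delta\ge0\quad\Longrightarrow\quad\hat q-q\ge q(e^D-1)\ge qD.\tag{13}$$

*Case 1: $z=z(m)$ and $r=\ell(z)$.* Here $\hat p=v\hat q/r$, so (2) becomes

$$\mathrm{reg}(v,u)\le\Delta(p-\hat p)+v\,(\hat q\Delta/r+q-\hat q).$$

By (12), the first term is at most $e^2V\min\{1,D\}|p-\hat p|\le e^2VA$. We show that the second is at most $VA$.

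- If $\Delta\ge0$, then (13) gives $\hat qD+q-\hat q\le D(\hat q-q)$. Also $vD=\hat p\Delta/\hat q\le1/\hat q$, so $vD\le V\min\{D,1/\hat q\}$. Multiplying gives the claim.
- If $\Delta<0$, then (1) gives $\hat q\ge qe^{-D}\ge q(1-D)$. Hence $q-\hat q-\hat qD\le\min\{1,D\}(q-\hat q)\le A$.

*Case 2: otherwise.* We claim that $r=s$ or $\hat q=1/n$. Indeed, suppose $r\ne s$. Then $r=\ell(z)>s$, and since Case 1 fails, $z=z^{\rm e}$. The continuity of $\ell$ and the minimality of $z^{\rm e}$ force $z^{\rm e}=F^{-1}(1/n)$.

It follows that $\min\{q,\hat q\}\le E+1/n$. By (3), it remains to prove

$$\Delta_++Vq\le15V(A+\min\{q,\hat q\}).$$

- Let $\Delta\ge0$, so that $q\le\hat q$. We have $q\min\{D,1/\hat q\}\le q+A$. This is immediate for $D\le1$, and for $D>1$ it follows from (13), which gives $q\le\hat q-q$. By (12),
$$\Delta\le e^2V\hat q\min\{D,1/\hat q\}\le e^2V(2A+q).$$
- Let $\Delta<0$, so that $\hat q\le q$. If $D>1$, then $q\le\hat q+A$. If $D\le1$, then $q\le e\hat q$, by (1) when $r=\ell(z)$ and by (11) otherwise.

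In each case the required inequality holds. ∎

**Proof of Lemma 8.** Put $X=\kappa(y-\hat p)\Delta/r$ and $Y=(1-\hat\alpha)D$. Then $X=\kappa\hat\alpha D$ with probability $1-\alpha$, and $X=-\kappa Y$ with probability $\alpha$.

We have $\alpha\le\hat\alpha e^{-Y}$. For $\Delta\ge0$, this follows from (13). For $\Delta<0$, it follows from (1) and $h(z)\ge f(z)\ge\hat q/r$. Thus

$$\alpha Y\le\alpha(e^Y-1)\le\hat\alpha-\alpha.$$

Suppose $\kappa\hat\alpha D\le1/2$, so that $\phi(X)=X-X^2$. Direct calculation gives $\mathbb E_tX=\kappa D(\hat\alpha-\alpha)$ and

$$\mathbb E_tX^2=\kappa^2D\big[\hat\alpha D(\hat\alpha-\alpha)+\alpha Y\big]\le(\tfrac12+\kappa)\,\kappa D(\hat\alpha-\alpha).$$

So $\mathbb E_t\phi(X)\ge\kappa D(\hat\alpha-\alpha)/4\ge\kappa A/4$.

Suppose instead that $\kappa\hat\alpha D>1/2$. Use $\kappa Y+\kappa^2Y^2\le\kappa(e^Y-1)$ and $1-\alpha\ge(\hat\alpha-\alpha)/\hat\alpha$ to obtain

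$$\mathbb E_t\phi(X)=\frac{1-\alpha}4-\alpha(\kappa Y+\kappa^2Y^2)\ge\Big(\frac14-\kappa\Big)\frac{\hat\alpha-\alpha}{\hat\alpha}\ge\frac{\kappa A}4.\qquad∎$$

**Proof of Lemma 9.** For every real $t$,

$$e^{\phi(t)}\le1+t-t^2/2+|t|^3.$$

For $t\le1/2$, this is Taylor's theorem. With $x=t-1/2$, the third derivative of $e^{t-t^2}$ is $e^{1/4}(12x-8x^3)e^{-x^2}$, whose absolute value is less than $6$. For $t\ge1/2$, the left side is constant and the right side increases.

Integrating the tail bound in (4) gives $\mathbb E_\mu|U-m|^3\le6e\,s^3\le17s^3$. Let $a=\kappa(y-\hat p)s/r$, so that $|a|\le1/100$. For either value of $y$,

$$Z\le1-a^2/2+17|a|^3\le1-a^2/4 .$$

Hence $-\log Z\ge a^2/4\ge0$. A rejection has probability $q$ and gives $a^2\ge\kappa^2e^{-4}s^2/r^2$. ∎

### A.3 Proof of Lemma 11

We drop the index $i$. A cut is $1/\epsilon$-Lipschitz, and $w^2/\epsilon=2\eta$. By Lemma 5, a cut changes $\Psi$ by at least $(G(u)-\log Z-2\eta)/\beta$. Since $G\le0$ and $\beta\ge1$, this is at least

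$$-(\log Z)/\beta+G(u)-2\eta .$$

It remains to bound $Z$.

(a) At a wide level, the density of $U$ is at most $1/w$ by (4). So $Z\le1-\delta+\epsilon/w=1-\delta/2$. Since $2\beta\le1/(2\delta)$, we get $-(\log Z)/\beta\ge2\delta^2$.

(b) In the same way, $Z\le\delta+\epsilon/w\le2\delta=e^{-2\beta}$.

(c) Always $Z\le1$. If $b>0$, then $b=m-\eta$. For $\nu=1$, Chebyshev's inequality gives

$$Z\le\mathbb P(U\le m-\eta/2)+e^{-\eta/(2\epsilon)}\le4\delta^2+e^{-1/\delta^2}\le2\delta .$$

For general $\nu\in[0,1]$, Jensen's inequality gives $Z\le(2\delta)^\nu=e^{-2\nu\beta}$.

(d) For $|t|\le1$, the exponential series gives $e^{\beta t}\le1+\beta t+e^\beta t^2$. Hence

$$\log Z\le\beta(m-b)+e^\beta w^2\le\beta\eta+w^2/\delta\le2\beta\eta .$$

The tilt is $\beta$-Lipschitz. By Lemma 5, it changes $\Psi$ by at least $u-b-2\eta-w^2\ge u-b-3\eta$. ∎

### A.4 Proofs in Section 5.3

**Proof of Lemma 13.** A subscript $1$ refers to the unit-variance member of the family. Let $\chi(\zeta)=1$ for the logistic law, and $\chi(\zeta)=1+(-\zeta)_+$ for the Gaussian law. Then

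$$(\log h_1)'\asymp\frac{f_1}{F_1}\asymp\chi\ \text{ on }(-\infty,5],\qquad \frac{f_1^2}{F_1S_1}\le C\chi^2F_1\ \text{ on }\mathbb R.\tag{14}$$

For the logistic law, this follows from $f_1=(\pi/\sqrt3)F_1S_1$. For the Gaussian law, $(\log h_1)'=h_1-\zeta$ and $f_1/F_1$ are positive and continuous, and both are asymptotic to $|\zeta|$ as $\zeta\to-\infty$. The last bound follows because $S_1\ge1/2$ on $(-\infty,0]$ and $f_1^2/(F_1S_1)$ is bounded on $[0,\infty)$.

*The optimal price.* Fix $u\in[1/2,1]$, and put $v^*=J(u)$, $z^*=z(u)$ and $\zeta^*=z^*/\sigma$. Symmetry of the noise gives $R(u)\ge u/2\ge1/4$. With Lemma 2, this yields $1/4\le v^*\le5$ and $\zeta^*\le4$. It also yields $f_1(\zeta^*)=\sigma S_1(\zeta^*)/v^*\asymp\sigma$.

In the Gaussian case, it follows that $(\zeta^*)^2=2\log(1/\sigma)+O(1)$. So $\chi(\zeta^*)\asymp\sigma/\lambda$ in both cases. By (14), $F(z^*)\asymp\ell(z^*)\asymp\lambda$.

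Now use $\lambda\le\sigma$, the inequality $\chi(\zeta^*+1)\ge\chi(\zeta^*)/2$, and (1). They give

$$(\log h)'\ge c/\lambda\ \text{ on }(-\infty,z^*+\lambda],\qquad F(z^*+\lambda)\le C\lambda.\tag{15}$$

Since $v^*h(z^*)=1$ and $h$ is increasing, (15) implies

$$|\log(vh(v-u))|\ge c\min\{1,|v-v^*|/\lambda\}\qquad(v>0).\tag{16}$$

*Part (a).* By (10) and (16), $|\partial_vg|\ge cS(v-u)\min\{1,|v-v^*|/\lambda\}$. Suppose $|v-v^*|\le1$. If $S(v-u)\ge1/48$, then $S\ge1/48$ on the whole segment between $z^*$ and $v-u$, and integration gives $\mathrm{reg}(v,u)\ge c\,\omega(|v-v^*|)$. Otherwise $g(v,u)\le6/48$, so $\mathrm{reg}(v,u)\ge1/8$. By unimodality, for every $v\ge0$,

$$\mathrm{reg}(v,u)\ge c\,\omega(\min\{1,|v-J(u)|\}).$$

Differentiating $J(u)h(J(u)-u)=1$ gives $J'=k/(k+1/J)$, where $k=(\log h)'(z^*)\ge c$. So $J'\ge c$ on $[1/2,1]$. Every price is therefore at distance at least $c\Delta$ from $J(u)$ or from $J(u')$. Since $\omega(ct)\ge c^2\omega(t)$ for $c\le1$, part (a) follows.

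*Part (b).* For $v\ge v^*+\lambda$, (16) gives

$$-\partial_vg=vf(v-u)\Big(1-\frac1{vh(v-u)}\Big)\ge cf(v-u).$$

Integrating and using (15), we obtain, for all $v\ge0$,

$$F(v-u)\le C(\mathrm{reg}(v,u)+\lambda).\tag{17}$$

We have $H^2(v;u,u')\le2|F(v-u)-F(v-u')|\le2F(v-u)$. With (17), this proves (b) when $\Delta\ge\lambda$.

For $\Delta<\lambda$, note that the curve $z\mapsto(\sqrt{F(z)},\sqrt{S(z)})$ has squared speed $f^2/(4FS)$. By (14),

$$H^2(v;u,u')\le\frac{C\Delta^2}{\sigma^2}\sup_{\zeta\le(v-u)/\sigma}\chi(\zeta)^2F_1(\zeta).$$

We claim that $\chi^2F_1\le C(\sigma/\lambda)^2(F_1+\lambda)$. This is immediate for the logistic law. It is also immediate for the Gaussian law when $\zeta\ge-2\sqrt{\log(e/\sigma)}$. For smaller $\zeta$,

$$\chi^2F_1\le Ce^{-\zeta^2/4}\le C\sigma\le C\sigma^2/\lambda .$$

Hence $H^2(v;u,u')\le C(\Delta/\lambda)^2(F(v-u)+\lambda)$, and (17) completes the proof. ∎

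**Proof of Lemma 14.** Stronger subadditivity inequalities are known (Foster et al., 2024). We include a short proof of the weak form that we need.

Let $\Sigma=\sum_tH_t^2$ and fix $a>0$. Each $H_t^2$ is determined by the steps before $t$. Define a law $\tilde Q$ that uses the conditional law of $Q$ at step $t$ if $\sum_{k\le t}H_k^2\le a$, and that of $P$ otherwise.

Along every path, the squared Hellinger distances between the conditional laws of $P$ and $\tilde Q$ sum to at most $a$. The one-step affinity is $1-H^2/2$. By backward induction, the affinity $\sum\sqrt{P\tilde Q}$ is at least the minimum over paths of the product of one-step affinities. That product is at least $1-a/2$. Hence

$$\mathrm{TV}(P,\tilde Q)\le H(P,\tilde Q)\le\sqrt a .$$

The laws $\tilde Q$ and $Q$ agree on every path with $\Sigma\le a$. Therefore

$$\mathrm{TV}(\tilde Q,Q)\le\tilde Q(\Sigma>a)\le P(\Sigma>a)+\sqrt a\le\mathbb E_P\Sigma/a+\sqrt a .$$

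Add the two bounds and take $a=(\mathbb E_P\Sigma)^{2/3}$, or let $a\downarrow0$ if this expectation is zero. ∎
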